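\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{A Short Proof of the Optimal Load Allocation for Coded Computation with Heterogeneous Shifted Exponential Workers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Coding lets a distributed computation finish without its slowest workers. When the workers differ in speed, one must also decide how much coded work each receives. For groups of workers with shifted exponential runtimes, positive shifts, and real-valued loads, Kim, Park, and Choi found the allocation that minimizes the largest expected group latency, taken in its logarithmic approximation. Their proof combines an exchange argument, a convexity analysis, and the solution of stationarity equations. In this paper, we prove their theorem, including existence and uniqueness of the minimizer, by applying $\log u\le u-1$ once to each group and adding the results. For independent runtimes with shifts and rates bounded away from zero and infinity, Chebyshev's inequality then shows that this allocation minimizes the true expected latency of $N$ workers up to a factor $1+O(N^{-1/2})$.
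\end{abstract}

\section{Introduction}

\IEEEPARstart{L}{arge} matrix computations are routinely divided among many workers, and a few slow ones, called \textit{stragglers}, can hold up the whole job. Lee \textit{et al.} \cite{Lee} showed how to avoid waiting for them. If the $k$ rows of a matrix $\bm A$ are encoded with an $(n,k)$ maximum distance separable (MDS) code, then any $k$ coded inner products determine $\bm A\mathbf x$. For identical workers with shifted exponential runtimes, they expressed the best code rate through the Lambert $W$ function.

With \textit{heterogeneous} workers, the loads have to be chosen together with the code. Clusters made of groups of identical workers are studied by Kim, Sohn, and Moon \cite{KSM} for equal loads, and by Kim, Park, and Choi \cite{KPC} for loads that depend on the group. The main theorem of the latter work \cite[Theorem 2]{KPC} solves a min--max problem for the group latencies in closed form. Its proof has three stages. An exchange argument shows that a minimizer equalizes the group latencies. After the loads are eliminated, a second-derivative estimate shows that the remaining objective is strictly convex. Finally, the stationarity equations are solved. The large-cluster behavior \cite[Theorem 3]{KPC} is then treated with a central limit theorem for order statistics. We ask how much of this machinery is needed.

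The closest earlier work is that of Reisizadeh \textit{et al.} \cite{RPPA}, which contains the shortest previous derivation of the loads that we know. It addresses a different problem, maximizing the expected number of rows returned by a deadline, and solves a first-order condition for each worker. To obtain the min--max theorem along that route, one must also check that the stationary point is the unique global maximum and translate between the two problems. The proof of asymptotic optimality in \cite{RPPA} uses an auxiliary deadline that is missed with probability $o(1/N)$, a lemma locating that deadline, and a case analysis involving the slowest worker. Wang \textit{et al.} \cite{Wang} follow this plan for workers that report in batches. Sun \textit{et al.} \cite{Sun19,Sun22} solve the expected-return problem by a Hessian computation and the Karush--Kuhn--Tucker conditions.

We verify the optimum directly. One elementary inequality bounds the number of rows that a group can deliver per unit time. The sum of these bounds gives the minimum, and the case of equality gives the minimizer.

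\textit{Contribution:} For shifted exponential runtimes with positive shifts and real-valued loads, this paper gives the following.
\begin{itemize}
\item We prove \cite[Theorem 2]{KPC} in full from $\log u\le u-1$ (Lemma \ref{lem:main} and Theorem \ref{thm:main}). The proof needs no exchange argument, no convexity analysis of the objective, and no stationarity conditions.
\item For independent runtimes, we bound the true expected latency from below for every allocation, and from above for the min--max allocation (Theorem \ref{thm:latency}). Each bound takes one use of Chebyshev's inequality. They agree up to a factor $1+O(N^{-1/2})$ when the shifts and rates stay bounded away from zero and infinity.
\end{itemize}

The allocation and its asymptotic optimality are due to \cite{RPPA,KPC}; what we add is the shorter proof and the explicit error terms. The statement of Lemma \ref{lem:main} is equivalent to the one-variable optimizations solved by calculus in \cite{Lee,RPPA,KPC}. Replacing the maximization of a ratio by an inequality between numerator and denominator is standard in fractional programming \cite{Dinkelbach}, and summing $\log u\le u-1$ is the device of the textbook proof of Gibbs' inequality. The idea of controlling the latency through concentration of the number of returned rows comes from \cite{RPPA}.

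\textit{Notations:} We write $[n]=\{1,\dots,n\}$, and $\mathbf 1\{\cdot\}$ is the indicator of an event. Logarithms are natural. For $-1/e\le x<0$, $W_{-1}(x)$ is the solution $w\le-1$ of $we^w=x$. A subscript $(j)$ marks a quantity shared by the workers of group $j$, and a subscript $i$ marks its value at worker $i$.

\section{System Model and Problem Formulation}

This section recalls the setting of \cite{KPC} and states the optimization problem.

\subsection{Computation Model}

A master wants to compute $\bm A\mathbf x$, where $\bm A\in\mathbb R^{k\times d}$. It has $N$ workers in $G$ groups, with $N_j\ge1$ workers in group $j$. The rows of $\bm A$ are encoded with an $(n,k)$ MDS code. Worker $i$ holds $l_i$ coded rows, so that $n=\sum_i l_i$, and returns all its inner products at once. As in \cite{KPC}, the loads are treated as nonnegative real numbers. Rounding is discussed in Remark \ref{rem:round}.

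\subsection{Runtime Distribution Model}

Group $j$ has a shift $\alpha_{(j)}>0$ and a rate $\mu_{(j)}>0$. Worker $i$ finishes at time $T_i=(l_i/k)X_i$, where $X_1,\dots,X_N$ are independent and
\begin{equation}\label{eq:cdf}
\Pr(X_i\le x)=1-e^{-\mu_i(x-\alpha_i)}\qquad\text{for }x\ge\alpha_i .
\end{equation}
The number of rows returned by time $t$ and the latency of the allocation $\bm l$ are
\begin{equation*}
R(t)=\sum_{i\in[N]}l_i\mathbf 1\{T_i\le t\}
\qquad\text{and}\qquad
T(\bm l)=\inf\{t\ge0:R(t)\ge k\},
\end{equation*}
with $\inf\emptyset=\infty$. Thus $T(\bm l)\le t$ if and only if $R(t)\ge k$.

\subsection{Problem Formulation}

Suppose that every worker of group $j$ has load $l_{(j)}$. In \cite{KPC}, the latency of collecting $r_j$ results from this group is measured by
\begin{equation}\label{eq:lambda}
\lambda_j=\frac{l_{(j)}}{k}\,\xi_j(r_j),
\qquad\text{where}\qquad
\xi_j(r)=\alpha_{(j)}+\frac1{\mu_{(j)}}\log\frac{N_j}{N_j-r}.
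\end{equation}
This is the mean of the $r_j$-th smallest runtime in the group, with a difference of harmonic numbers replaced by a logarithm. We take \eqref{eq:lambda} as the definition of $\lambda_j$. The problem solved in \cite[Theorem 2]{KPC} is
\begin{equation}\label{eq:problem}
\text{minimize}\quad\Lambda=\max_{j\in[G]}\lambda_j
\qquad\text{subject to}\qquad\sum_{j\in[G]}r_jl_{(j)}=k,
\end{equation}
over real $l_{(j)}\ge0$ and $0\le r_j<N_j$. Its purpose is to find loads for which $E[T(\bm l)]$ is small.

\section{Optimal Load Allocation}

We first prove an inequality for a single group, and then add over the groups to solve \eqref{eq:problem}. These two steps are the whole proof of the main theorem. Afterwards we turn to the true expected latency.

\subsection{An Inequality for One Group}

The function $z-1-\log z$ increases continuously from $0$ to $\infty$ on $[1,\infty)$. Let $z_{(j)}>1$ be the unique solution of
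\begin{equation}\label{eq:z}
z_{(j)}-1-\log z_{(j)}=\alpha_{(j)}\mu_{(j)},
\qquad\text{that is,}\qquad
z_{(j)}=-W_{-1}\bigl(-e^{-(\alpha_{(j)}\mu_{(j)}+1)}\bigr).
\end{equation}
Define
\begin{equation}\label{eq:defs}
C_j=\frac{N_j\mu_{(j)}}{z_{(j)}},\qquad
r_j^*=N_j\Bigl(1-\frac1{z_{(j)}}\Bigr),\qquad
\xi_j^*=\xi_j(r_j^*)=\alpha_{(j)}+\frac{\log z_{(j)}}{\mu_{(j)}}=\frac{z_{(j)}-1}{\mu_{(j)}}.
\end{equation}

\begin{lemma}\label{lem:main}
For $0\le r<N_j$, we have $r\le C_j\,\xi_j(r)$, with equality if and only if $r=r_j^*$.
\end{lemma}

\begin{proof}
Write $z=z_{(j)}$ and $u=z(1-r/N_j)>0$. By \eqref{eq:z} and $\log u\le u-1$,
\begin{equation*}
\mu_{(j)}\xi_j(r)=\alpha_{(j)}\mu_{(j)}+\log\frac zu=z-1-\log u\ \ge\ z-u=\frac{zr}{N_j}.
\end{equation*}
Equality holds exactly when $u=1$, that is, when $r=r_j^*$.
\end{proof}

\subsection{Determining the Optimal Loads and the MDS Code}

\begin{theorem}[Theorem 2 in \cite{KPC}]\label{thm:main}
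Let all $\alpha_{(j)}$ and $\mu_{(j)}$ be positive. The minimum in \eqref{eq:problem} is
\begin{equation*}
T^\star=\frac1{\sum_{j\in[G]}C_j}
=-\Biggl(\sum_{j\in[G]}\frac{\mu_{(j)}N_j}{W_{-1}\bigl(-e^{-(\alpha_{(j)}\mu_{(j)}+1)}\bigr)}\Biggr)^{-1}.
\end{equation*}
It is attained at exactly one point $(\bm l^*,\bm r^*)$, given by \eqref{eq:defs} and
\begin{equation}\label{eq:load}
l_{(j)}^*=\frac{kT^\star}{\xi_j^*}\qquad\text{for }j\in[G].
\end{equation}
In particular, the optimal MDS code has length $n^*=\sum_jN_jl_{(j)}^*$.
\end{theorem}

\begin{proof}
For all $l_{(j)}\ge0$ and $0\le r_j<N_j$, Lemma \ref{lem:main} gives
\begin{equation}\label{eq:chain}
\frac1k\sum_{j\in[G]}r_jl_{(j)}\ \le\ \sum_{j\in[G]}C_j\lambda_j\ \le\ \frac{\Lambda}{T^\star}.
\end{equation}
At a feasible point the left side is $1$, so $\Lambda\ge T^\star$. At $(\bm l^*,\bm r^*)$, every $\lambda_j$ equals $T^\star$ and both inequalities are equalities, so this point is feasible and attains the bound.

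Conversely, a feasible point with $\Lambda=T^\star$ has equality throughout \eqref{eq:chain}. The second equality forces $\lambda_j=T^\star$, and hence $l_{(j)}>0$, for every $j$. The first then forces $r_j=r_j^*$ by Lemma \ref{lem:main}, and $\lambda_j=T^\star$ becomes \eqref{eq:load}.
\end{proof}

The equality case of Lemma \ref{lem:main} reads $r_j^*/\xi_j^*=C_j$, which is \cite[Eq.~(17)]{KPC}. Substituting it into \eqref{eq:load} gives the loads in the form printed in \cite[Eq.~(16)]{KPC}:
\begin{equation*}
l_{(j)}^*=\frac{k}{\xi_j^*\sum_{j'}r_{j'}^*/\xi_{j'}^*}
=\frac{k}{r_j^*+\sum_{j'\ne j}r_{j'}^*\,\xi_j^*/\xi_{j'}^*}.
\end{equation*}
The proof has also shown that all group latencies are equal at the optimum, which is \cite[Theorem 1]{KPC}.

\subsection{Asymptotic Behavior of the Expected Latency}

We now compare $T^\star$ with $E[T(\bm l)]$, using no approximation. Put
\begin{equation*}
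b=\min_j\,(z_{(j)}-1),\qquad l_{\max}^*=\max_jl_{(j)}^*,\qquad
\rho=n^*-k=\sum_{j\in[G]}(N_j-r_j^*)\,l_{(j)}^*=\sum_{i\in[N]}\frac{l_i^*}{z_i}.
\end{equation*}
Here $\rho>0$ is the redundancy of the optimal code. We use two elementary facts. First, a sum $S$ of independent random variables $Y_i\in[0,m]$ satisfies $\Var S\le\sum_iE[Y_i^2]\le mE[S]$. Second, for $\delta>0$,
\begin{equation}\label{eq:integral}
\int_0^\infty\min\{1,\delta/s^2\}\,ds=2\sqrt\delta .
\end{equation}

\begin{theorem}\label{thm:latency}
Let the runtimes be independent and follow \eqref{eq:cdf} with positive shifts and rates. Set
\begin{equation*}
\delta_1=\frac{T^\star}{\min_j\alpha_{(j)}}\qquad\text{and}\qquad\delta_2=\frac{l_{\max}^*}{b^2\rho}.
\end{equation*}
Then every allocation $\bm l\in[0,\infty)^N$, whether or not it is constant on groups, satisfies
\begin{equation}\label{eq:lower}
E[T(\bm l)]\ge\bigl(1-2\sqrt{\delta_1}\bigr)T^\star,
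\end{equation}
and the allocation \eqref{eq:load} satisfies
\begin{equation}\label{eq:upper}
E[T(\bm l^*)]\le\bigl(1+2\sqrt{\delta_2}\bigr)T^\star .
\end{equation}
\end{theorem}

\begin{proof}
\textit{Lower bound.} Let worker $i$ belong to group $j$. For $x\ge\alpha_i$, the number $r=N_j\Pr(X_i\le x)$ satisfies $\xi_j(r)=x$. Lemma \ref{lem:main} therefore says that
\begin{equation}\label{eq:linear}
\Pr(X_i\le x)\le\frac{\mu_i}{z_i}\,x,
\end{equation}
and this is trivial for $0\le x<\alpha_i$.

Fix $0<s<1$ and $t=(1-s)T^\star$. By \eqref{eq:linear}, the summand $l_i\mathbf 1\{T_i\le t\}$ of $R(t)$ has mean at most $kt\mu_i/z_i$. Hence $E[R(t)]\le kt/T^\star=(1-s)k$. The same summand vanishes unless $l_i\alpha_i/k\le t$, so it lies in $[0,k\delta_1]$. Hence $\Var R(t)\le k^2\delta_1$, and Chebyshev's inequality gives
\begin{equation*}
\Pr\bigl(T(\bm l)\le(1-s)T^\star\bigr)=\Pr\bigl(R(t)\ge k\bigr)\le\frac{\delta_1}{s^2}.
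\end{equation*}
Since $E[T(\bm l)]\ge T^\star\int_0^1\Pr\bigl(T(\bm l)>(1-s)T^\star\bigr)\,ds$, the bound \eqref{eq:lower} follows from \eqref{eq:integral}.

\textit{Upper bound.} Fix $s>0$ and $t=(1+s)T^\star$. Under $\bm l^*$ we have $T_i=T^\star\mu_iX_i/(z_i-1)$, so \eqref{eq:cdf} and \eqref{eq:z} give
\begin{equation*}
\Pr(T_i>t)=e^{\alpha_i\mu_i-(1+s)(z_i-1)}=\frac{e^{-(z_i-1)s}}{z_i}\le\frac{e^{-bs}}{z_i}.
\end{equation*}
The number of outstanding rows, $U=\sum_il_i^*\mathbf 1\{T_i>t\}=n^*-R(t)$, thus has mean at most $\rho e^{-bs}$ and variance at most $l_{\max}^*\rho e^{-bs}$. The master is still waiting at time $t$ exactly when $U>\rho$. By Chebyshev's inequality and $\sinh y\ge y$ for $y\ge0$,
\begin{equation}\label{eq:tail}
\Pr(U>\rho)\le\frac{l_{\max}^*\,\rho\,e^{-bs}}{\rho^2(1-e^{-bs})^2}
=\frac{l_{\max}^*}{4\rho\sinh^2(bs/2)}\le\frac{\delta_2}{s^2}.
\end{equation}
Since $E[T(\bm l^*)]\le T^\star+T^\star\int_0^\infty\Pr\bigl(T(\bm l^*)>(1+s)T^\star\bigr)\,ds$, the bound \eqref{eq:upper} follows from \eqref{eq:integral}.
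\end{proof}

\begin{corollary}\label{cor:asymptotic}
In Theorem \ref{thm:latency}, suppose that all shifts and rates lie in a fixed compact interval $I\subset(0,\infty)$. Then both $E[T(\bm l^*)]$ and $\inf_{\bm l\in[0,\infty)^N}E[T(\bm l)]$ equal
\begin{equation*}
\bigl(1+O(N^{-1/2})\bigr)T^\star ,
\end{equation*}
where the implied constants depend only on $I$.
\end{corollary}

\begin{proof}
The numbers $z_{(j)}$ lie in a compact subset of $(1,\infty)$ determined by $I$. Therefore $b=\Theta(1)$, $T^\star=\Theta(1/N)$, $l_{(j)}^*=\Theta(k/N)$, and $\rho=\Theta(k)$. Thus $\delta_1$ and $\delta_2$ are $O(1/N)$. Both quantities in the statement lie between the right sides of \eqref{eq:lower} and \eqref{eq:upper}.
\end{proof}

Corollary \ref{cor:asymptotic} contains \cite[Theorem 3]{KPC}. We state it as a relative error because $T^\star$ itself tends to zero. The assumption $N_j=\Theta(N)$ made in \cite{KPC} is not needed, and each worker may form its own group.

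\begin{remark}
The analysis in \cite{KPC} works with the maximum of the groups' order statistics. Under $\bm l^*$, this is the first time $M$ at which every group $j$ has returned at least $r_j^*$ results. Our argument covers $M$ as well. Clearly $M\ge T(\bm l^*)$. If $M>t$, then some group $j$ has more than $\rho_j=N_jl_{(j)}^*/z_{(j)}$ rows outstanding. Apply \eqref{eq:tail} to each group alone, with $\rho_j$ and $l_{(j)}^*$ in place of $\rho$ and $l_{\max}^*$, and add the results. This gives \eqref{eq:upper} for $M$, with $b^{-2}\sum_jz_{(j)}/N_j$ in place of $\delta_2$. Hence $E[M]=(1+O(N^{-1/2}))T^\star$ when $G$ and the group parameters are fixed and $N_j=\Theta(N)$.
\end{remark}

\begin{remark}
Some error term in \eqref{eq:lower} is necessary, because $T^\star$ need not bound the true expected latency from below at finite $N$. For a single worker with load $k$, the expected latency is $\alpha_1+1/\mu_1$, whereas $T^\star=z_1/\mu_1=\alpha_1+(1+\log z_1)/\mu_1$ is larger.
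\end{remark}

\begin{remark}\label{rem:round}
Rounding each $l_{(j)}^*$ up to an integer removes no rows, and it multiplies each runtime by at most $1+1/\min_jl_{(j)}^*$. The latency grows by at most this factor, which is $1+O(N/k)$ under the hypothesis of Corollary \ref{cor:asymptotic}. The rounded allocation is then asymptotically optimal if $k/N\to\infty$. We make no optimality claim for integer loads when $k=O(N)$.
\end{remark}

\subsection{The Runtime Model in \cite{RPPA}}

In \cite{RPPA}, worker $i$ finishes at time $l_iX_i$ instead of $(l_i/k)X_i$. This multiplies every $\lambda_j$ and every latency by $k$. The minimizer in Theorem \ref{thm:main} is unchanged and the minimum becomes $kT^\star$, which is \cite[Corollary 2]{KPC}. The loads \eqref{eq:load} coincide with the closed-form loads in \cite[Eq.~(20)]{RPPA}. Corollary \ref{cor:asymptotic} therefore also proves that these loads are asymptotically optimal in that model, for shifts and rates in a fixed compact subinterval of $(0,\infty)$.

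\section{Conclusion}

We derived the min--max load allocation of \cite{KPC} for shifted exponential workers from $\log u\le u-1$. Summing this inequality over the groups gives the minimum, and its equality case gives the unique loads and the code length. The same inequality bounds the expected number of returned rows. Together with two variance estimates, it shows that the allocation is optimal among real-valued loads up to a factor $1+O(N^{-1/2})$, for independent runtimes with shifts and rates bounded away from zero and infinity.

\end{document}
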